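\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\IC}{\mathbb{C}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IQ}{\mathbb{Q}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\IS}{\mathbb{S}}
\newcommand{\RHinf}{\mathbf{RH}_\infty}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{^{\sf T}}
\newcommand{\ep}{\epsilon}

\title{NP-Hardness of the Robust Instability Radius:\\
Cyclic Networks of High Order Agents and\\ General Networks of First Order Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the computational complexity of the robust instability radius (RIR), the infimal $H_\infty$ norm of a stable perturbation of the agents that stabilizes an unstable network. We first consider a cyclic network with a fixed odd number $n\geq3$ of agents, whose order is part of the input. It is NP-hard to decide whether the RIR equals its small gain lower bound, even for stable minimum phase agents arbitrarily close to $1/(s+1)$. The same construction shows that minimum norm strong stabilization of a single-input single-output plant is NP-hard, with no limit on the controller order. These two results concern exact or high precision computation. Finally, for $n$ agents $1/(s+1)$ with an arbitrary interconnection matrix, it is NP-hard to approximate the RIR within a factor $2^{n^c}$, for every fixed $c$. All reductions are from {\sc Partition}, with numerical data written in binary.
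\end{abstract}

\section{Introduction}

Biological oscillators such as the Repressilator \cite{EL} work because an equilibrium is unstable. Their models are uncertain, so one wants to know how large a modeling error the instability can survive. The robust instability radius (RIR) measures this. Finding it is a strong stabilization problem \cite{YBL} in which the norm of the stable controller is minimized.

Hara, Iwasaki and Hori \cite{HIH} introduced the RIR $\rho_*$ of a multi-agent system. For cyclic networks they gave a small gain lower bound $\varrho_+$, and reported that it is exact for first order agents, however many there are. They proposed to characterize the systems for which an exact analysis is possible. Later work enlarged the solvable classes. For a single loop with one peak gain frequency, exactness is governed by the phase change rate at that frequency \cite{PCR}. For cyclic networks, $\rho_*=\varrho_+$ holds for a class of all-pole agents \cite{Exact}. For general networks there are upper and lower bounds, which meet in some cases of low rank \cite{Bounds,Exact}. The related problem of interpolation by bounded units has been treated through sufficient conditions \cite{YO}. These papers describe the general problem as difficult, but we know of no result on its computational complexity.

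The scalable result of \cite{HIH} rests on two hypotheses: the network is cyclic, and the agents are of first order. This suggests the question ``{\em Does either hypothesis alone make the RIR tractable?}'' We show that, unless P $=$ NP, neither does.

The main result, Theorem~\ref{thm:ring}, is for a cycle of any fixed odd length $n\geq3$. Deciding whether $\rho_*=\varrho_+$ is NP-hard when the agent is the input, even if it is stable, minimum phase, and within any prescribed $H_\infty$ distance of $1/(s+1)$. Thus no necessary and sufficient condition for exactness of the small gain bound can be checked in polynomial time, unless P $=$ NP. In contrast, the real and complex parametric radii of the same networks are computable in polynomial time. The hardness carries over to a single feedback loop, and to the distance from a stable transfer function to the stably invertible ones (Corollary~\ref{cor:siso}). The second result, Theorem~\ref{thm:net}, is for first order agents on a general network, where even an approximation within an exponential factor is NP-hard.

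NP-hardness is known for robust stability with many uncertain parameters \cite{Nem,BYDM}, for static output feedback \cite{BT,Lof,ACNT}, and for scalar $H_\infty$ rational approximation \cite{Rat}. In those problems the unknown has many blocks or a prescribed order. In Theorem~\ref{thm:ring} and Corollary~\ref{cor:siso} it is essentially one scalar function of unrestricted order, so the discrete choices must have another source.

They come from the frequencies at which unstable poles can leave the right half plane. We build an agent for which each unstable pole has three possible exits. Whether a choice of exits can be used is governed by a boundary Pick matrix. For one pair of poles, this is the phase change rate condition of \cite{PCR}. For many poles, the choice encodes {\sc Partition}. We also use two ideas from \cite{HIH}: logarithmic averaging of the perturbations, and marginal stabilization followed by a small correction.

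Section~\ref{sec:problem} states the problem and the tools. Section~\ref{sec:ring} treats cyclic networks and single loops, and Section~\ref{sec:net} treats general networks. Section~\ref{sec:concl} summarizes the results and their limits.

The notation is as follows. The {\em closed} right half plane is $\IC_+$. The set of proper stable real rational functions is $\RHinf$, with norm $\|\cdot\|_{H_\infty}$, and $\|\cdot\|_{L_\infty}$ is the supremum on the imaginary axis. We write $\II_n:=\{1,\ldots,n\}$ and $\IS:=\{-1,0,1\}$. The least eigenvalue of a Hermitian matrix is $\lambda_{\min}$.

\section{Robust Instability as a Computational Problem}
\label{sec:problem}

\subsection{Problem formulation}

Let $n$ agents $(1+\delta_i(s))h(s)$ be connected through $A\in\IR^{n\times n}$, where $h\in\RHinf$ is strictly proper. We say that $\Delta=\diag(\delta_1,\ldots,\delta_n)$ stabilizes the network if
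\begin{equation}\label{CE}
\det\bigl(I-h(s)(I+\Delta(s))A\bigr)\neq0\quad\text{for all } s\in\IC_+ .
\end{equation}
The network is nominally strictly unstable if the determinant with $\Delta=0$ has a zero with $\Re s>0$. The RIR is
\[
\rho_*:=\inf\{\|\Delta\|_{H_\infty}:\ \delta_i\in\RHinf,\ \Delta\text{ stabilizes the network}\}.
\]
Real or complex constants $\delta_i$ give the parametric radii $\rho_r$ and $\rho_c$. All three radii are at most one, since $\Delta=-I$ stabilizes.

In the cyclic network, $n$ is odd and each agent drives the next with gain $-\mu<0$. The determinant in (\ref{CE}) is then $1+\mu^nh^n\prod_i(1+\delta_i)$. Put
\[
\theta:=\frac{\pi}{n},\qquad \lambda_k:=\mu e^{j(2k-1)\theta},\qquad
g_k:=\frac{\lambda_kh}{1-\lambda_kh},\qquad
\varrho_+:=\max_{k\in\II_n:\ g_k\text{ unstable}}\frac1{\|g_k\|_{L_\infty}} .
\]
For a nominally strictly unstable cyclic network, $\varrho_+\leq\rho_*$ \cite[Theorem 1]{HIH}, \cite[Theorem 2]{Exact}.

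Rational numbers are written in binary, and transfer functions are given by their coefficients. For a cycle of fixed length $n$, we take $\mu$ and the coefficients in the number field
\[
\mathbb{K}_n:=\mathbb{F}_n\cap\IR,\qquad \mathbb{F}_n:=\IQ(e^{j\theta},j\sqrt3),
\]
whose elements are given by rational coordinates in a fixed basis. Note that $\mathbb{K}_3=\IQ$.

An instance of {\sc Partition} is a list of positive integers $a_1,\ldots,a_N$. It is {\em solvable} if $\sum_k\sigma_ka_k=0$ for some signs $\sigma_k=\pm1$. Deciding solvability is NP-complete \cite{GJ}.

The following convention controls the size of the numbers in our reductions. If the input has length $B$, then $O(x)$ denotes a quantity of norm at most $2^{q(B)}x$, where the polynomial $q$ does not depend on the instance. Each reduction chooses a few small parameters, one at a time. The implied constants may depend on the parameters already fixed, but not on the one being chosen. Hence a sufficiently small value can always be taken of the form $2^{-q'(B)}$ for a fixed polynomial $q'$.

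\subsection{Preliminary analysis}

We begin with the quantities that are easy to compute.

\begin{prop}\label{prop:easy}
Fix an odd $n$. For nominally strictly unstable cyclic networks, $\varrho_+$, $\rho_r$ and $\rho_c$ can be computed within $2^{-p}$ in time polynomial in $p$ and in the size of $(h,\mu)$.
\end{prop}

\begin{proof}
For rational $r$, each of the assertions $\varrho_+<r$, $\rho_r<r$ and $\rho_c<r$ is a first order sentence over the reals. Its variables are the real and imaginary parts of $s$, of the $\delta_i$, and of a generator of $\mathbb{F}_n$, so their number is fixed. Such sentences are decidable in polynomial time \cite{Ren}. Now apply bisection on $[0,1]$.
\end{proof}

The next lemma is the averaging argument of \cite{HIH,Exact}.

\begin{lemma}\label{lem:avg}
Let $\Delta$ stabilize a cyclic network, with $\|\Delta\|_{H_\infty}\leq r<1$. Then there is a function $\delta$, analytic on $\IC_+$, such that $\delta(\bar s)=\overline{\delta(s)}$, $|\delta|\leq r$, and $1-\lambda_kh(1+\delta)\neq0$ on $\IC_+$ for all $k\in\II_n$.
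\end{lemma}

\begin{proof}
The function $F(z)=\log(1+z)$ satisfies $\Re(1+zF''/F')=\Re\,(1+z)^{-1}>0$ for $|z|<1$. It therefore maps the disc $|z|\leq r$ onto a convex set. Define $\delta$ by $F(\delta)=\frac1n\sum_iF(\delta_i)$. Then $|\delta|\leq r$, and
\begin{equation}\label{factor}
1+\mu^nh^n\prod_{i=1}^n(1+\delta_i)=\prod_{k=1}^n\bigl(1-\lambda_kh(1+\delta)\bigr).
\end{equation}
The left side has no zero in $\IC_+$.
\end{proof}

We also use two classical interpolation results; see \cite[Chapters 18 and 21]{BGR} and \cite{Sar}. For distinct points $z_k$ on the imaginary axis, numbers $\xi_k$ of modulus one, and real numbers $\gamma_k$, the boundary Pick matrix $P$ is defined by
\begin{equation}\label{pick}
P_{kk}:=\gamma_k,\qquad P_{kl}:=\frac{1-\xi_k\bar\xi_l}{z_k+\bar z_l}\quad(k\neq l).
\end{equation}
\begin{itemize}
\item[(P1)] If $b$ is analytic with $|b|\leq1$ in $\Re s>0$, then the matrix $\bigl[(1-b(s_k)\overline{b(s_l)})/(s_k+\bar s_l)\bigr]$ is positive semidefinite for any points $s_k$ with $\Re s_k>0$.
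\item[(P2)] If $P$ is positive definite, then there is a complex rational function $b$ with $|b|\leq1$ on $\IC_+$, such that $b(z_k)=\xi_k$ and the real number $-b'(z_k)/\xi_k$ is at most $\gamma_k$ for every $k$.
\end{itemize}

\section{Cyclic Network with High Order Agents}
\label{sec:ring}

This section encodes {\sc Partition} in a family of matrices, realizes the family by an agent, and then analyzes the RIR of the resulting cycle.

\subsection{A selection problem for Loewner matrices}

Let distinct rationals $x_1,\ldots,x_m$ and rationals $d_{k,i}$ $(k\in\II_m,\ i\in\IS)$ be given. For a selection $\sigma\in\IS^m$, define the symmetric matrix $L(\sigma)$ by
\[
L(\sigma)_{kk}:=d_{k,\sigma_k},\qquad L(\sigma)_{kl}:=\frac{\sigma_k-\sigma_l}{x_k-x_l}\quad(k\neq l).
\]

\begin{lemma}\label{lem:select}
From an instance of {\sc Partition}, one can compute in polynomial time such data with $m=N+3$, and a rational $\nu>0$, with the following properties.
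\begin{itemize}
\item[(a)] If the instance is solvable, then $\lambda_{\min}(L(\sigma))\geq\nu$ for some $\sigma$.
\item[(b)] Otherwise, $\lambda_{\min}(L(\sigma))\leq-\nu$ for every $\sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
For a small $\eta\leq1/(2N)$, put
\[
x_k:=k\eta\quad(k\leq N),\qquad x_{N+1}:=2,\qquad x_{N+2}:=-1,\qquad x_{N+3}:=1.
\]
Sums without a stated range run over $\II_{N+1}$. For $k\in\II_{N+1}$, let $u_k:=1/(x_k+1)$ and $v_k:=1/(x_k-1)$. For $k\leq N$ choose rationals $c_k>0$ with $|2c_k^2-a_k|\leq\eta$, and put $c_{N+1}:=-3\sum_{k\leq N}c_ku_kv_k>0$. Since $u_{N+1}v_{N+1}=1/3$ and $v_k-u_k=2u_kv_k$, we have
\begin{equation}\label{orth}
\sum_kc_ku_kv_k=0,\qquad \sum_kc_ku_k=\sum_kc_kv_k=:S .
\end{equation}
For $k\in\II_{N+1}$ define
\[
\alpha_k:=c_k^2u_k^2(u_k-v_k),\quad \beta_k:=c_k^2v_k^2(u_k-v_k),\quad
e_k:=\frac2{c_k}\Bigl(S+\sum_{l\neq k}\frac{c_l}{x_k-x_l}\Bigr)-u_k-v_k .
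\]
For $k\leq N$, both $\alpha_k$ and $\beta_k$ equal $a_k+O(\eta)$. Fix $\eta$ so that these errors are at most $1/(8N)$.

Call a selection admissible if $\sigma_k=\pm1$ for $k\leq N$, $\sigma_{N+1}=1$, and $\sigma_{N+2}=\sigma_{N+3}=0$. For the pairs $(k,i)$ that occur in admissible selections, and for a small $t>0$, set
\begin{align*}
d_{k,i}&:=1/(tc_k)+i\,e_k\qquad(k\in\II_{N+1}),\\
d_{N+2,0}&:=t\sum_kc_ku_k^2+t^2\bigl(\tfrac12-\alpha_{N+1}\bigr),\qquad
d_{N+3,0}:=t\sum_kc_kv_k^2+t^2\bigl(\tfrac12+\beta_{N+1}\bigr).
\end{align*}
Set every other $d_{k,i}$ to $-1$. Then $L(\sigma)$ has a negative eigenvalue whenever $\sigma$ is not admissible.

For admissible $\sigma$, let $C:=\diag(c_k)$ and $\Sigma:=\diag(\sigma_k)$, both of size $N+1$, and let $V:=[\,u\ \ v\,]$. Then
\[
L(\sigma)=\begin{bmatrix}(tC)^{-1}+K&\Sigma V\\ V\tr\Sigma&D\end{bmatrix},\qquad D:=\diag(d_{N+2,0},d_{N+3,0}),
\]
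where $K_{kk}=\sigma_ke_k$ and $K_{kl}=(\sigma_k-\sigma_l)/(x_k-x_l)$. For small $t$ the upper left block is positive definite, with inverse $tC-t^2CKC+O(t^3)$. Its Schur complement is
\begin{equation}\label{schur}
D-tV\tr CV-t^2R+O(t^3),\qquad R:=-V\tr C\Sigma K\Sigma CV .
\end{equation}
We compute $R$. Since $\sigma_k\sigma_l(\sigma_k-\sigma_l)=\sigma_l-\sigma_k$, its entry for the columns $p,q\in\{u,v\}$ is
\[
R_{pq}=\sum_k\sigma_kc_k\Bigl(\sum_{l\neq k}c_l\frac{p_kq_l+p_lq_k}{x_k-x_l}-c_ke_kp_kq_k\Bigr).
\]
The identity $q_l-q_k=(x_k-x_l)q_kq_l$ and (\ref{orth}) give
\[
\sum_{l\neq k}\frac{c_lq_l}{x_k-x_l}=q_k\Bigl(S-c_kq_k+\sum_{l\neq k}\frac{c_l}{x_k-x_l}\Bigr),
\]
and the same holds for $p$. By the choice of $e_k$, we obtain $R_{pq}=\sum_k\sigma_kc_k^2p_kq_k(u_k+v_k-p_k-q_k)$. That is, $R=\diag(-\sum_k\sigma_k\alpha_k,\ \sum_k\sigma_k\beta_k)$. The matrix $V\tr CV$ is diagonal by (\ref{orth}). Hence (\ref{schur}), divided by $t^2$, equals
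\[
\diag\Bigl(\tfrac12+\sum_{k\leq N}\sigma_k\alpha_k,\ \ \tfrac12-\sum_{k\leq N}\sigma_k\beta_k\Bigr)+O(t).
\]
For small $t$ this is within $1/4$ in norm of $\diag(\frac12+X,\frac12-X)$, where $X:=\sum_{k\leq N}\sigma_ka_k$ is an integer. Thus $L(\sigma)$ is positive definite if $X=0$, and has a negative eigenvalue otherwise.

Finally, the entries of all the $L(\sigma)$ have a common denominator $Q$ with polynomially many bits. Let $H\geq1$ be a bound of the same kind on all $\|QL(\sigma)\|$. The product of the nonzero eigenvalues of a symmetric integer matrix is a nonzero integer. Every nonzero eigenvalue of $L(\sigma)$ therefore has modulus at least $\nu:=1/(QH^{m-1})$.
\end{proof}

\subsection{Construction of the agent}

Fix an odd $n\geq3$ and a rational $\kappa$ with $0<\kappa\leq\frac18\sin^2\theta$. Put
\[
\mu:=1/\cos\theta,\qquad\omega_0:=\tan\theta,\qquad\text{so that}\quad\lambda_1=1+j\omega_0 .
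\]
With this gain, the cycle of agents $1/(s+1)$ is at the onset of oscillation. Our agent has the form
\begin{equation}\label{agent}
h(s):=\frac1{s+1+\kappa f(s)},\qquad f\in\RHinf ,
\end{equation}
and we work with
\[
\phi(s):=\frac{1/h(s)-\lambda_1}{\kappa}=\frac{s-j\omega_0}{\kappa}+f(s).
\]

The building block for $f$ is
\[
\psi(w):=\frac{4\zeta(w)+\zeta(w)^4}{3},\qquad \zeta(w):=\frac{w-1}{w+1}.
\]
Its Nyquist plot surrounds the unit disc and touches it at three cusps. We record the facts that we need. On $\IC_+$ we have $|\zeta|\leq|\psi|\leq5/3$, and the only zero of $\psi$ is the simple zero $w=1$. On the imaginary axis,
\begin{equation}\label{psi}
|\psi|^2=1+\tfrac49|1+\zeta^3|^2 .
\end{equation}
The last term vanishes exactly at $w_i:=j\sqrt3\,i$, $i\in\IS$. With $\zeta_i:=\zeta(w_i)$ we have $\psi(w_i)=\zeta_i$ and $\psi'(w_i)=0$. Also $|\psi-5/3|\leq\frac83|\zeta-1|\leq1/12$ for $w\in\IC_+$ with $|w|\geq64$.

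Take the data of Lemma~\ref{lem:select}. For a small $\ep>0$, $k\in\II_m$ and $i\in\IS$, define
\[
p_k:=j\omega_0+j\sqrt3\,\ep x_k,\qquad s_{k,i}:=p_k+\ep^2w_i,\qquad
\gamma_{k,i}:=\frac{2d_{k,i}}{\ep(1+3i^2)},
\]
and the half discs $D_k:=\{s\in\IC_+:|s-p_k|<64\ep^2\}$. For small $\ep$, their closures are disjoint and lie above the real axis. Each $D_k$ will contain one unstable pole, and the points $s_{k,i}$ will be its three exits.

For $\sigma\in\IS^m$, let $P(\sigma)$ be the $2m\times2m$ matrix (\ref{pick}) with the data
\begin{equation}\label{data}
z_k=\bar z_{m+k}=s_{k,\sigma_k},\qquad \xi_k=\bar\xi_{m+k}=e^{-j\theta}\zeta_{\sigma_k},\qquad
\gamma_k=\gamma_{m+k}=\gamma_{k,\sigma_k}\qquad(k\in\II_m).
\end{equation}

\begin{lemma}\label{lem:agent}
One can compute in polynomial time $\ep$ and $f\in\RHinf$, with coefficients in $\mathbb{K}_n$, order at most $12m$ and $\|f\|_{H_\infty}\leq2$, such that the following hold.
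\begin{itemize}
\item[(a)] $\phi(s_{k,i})=\zeta_i$ and $\phi'(s_{k,i})=-\gamma_{k,i}\zeta_i$ for all $k$ and $i$.
\item[(b)] $|\phi|\geq3/2$ on $\IC_+\setminus\bigcup_kD_k$.
\item[(c)] $|\phi(j\omega)|^2\geq1+\min_i|j\omega-s_{k,i}|^2$ whenever $j\omega\in D_k$.
\item[(d)] $\phi$ has exactly one zero in $D_k$, counted with multiplicity, and its real part exceeds $\ep^2/2$.
\item[(e)] If the instance is solvable, some $P(\sigma)$ is positive definite. Otherwise, $\lambda_{\min}(P(\sigma))\leq-1$ for every $\sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal Q$ be the complex span of $(w+1)^{-1},\ldots,(w+1)^{-6}$. It contains $\psi-5/3$. By Hermite interpolation, the map $J:q\mapsto(q(w_i),q'(w_i))_{i\in\IS}$ is an isomorphism from $\mathcal Q$ onto $\IC^6$. Let $\mathcal P$ consist of the $2m$ points $p_k$ and $\bar p_k$. We seek
\[
f(s)=\frac53+\sum_{p\in\mathcal P}F_p\Bigl(\frac{s-p}{\ep^2}\Bigr),\qquad F_p=\psi-\frac53+q_p,\quad q_p\in\mathcal Q .
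\]
Statement (a) prescribes $f$ and $f'$ at $s_{k,i}$. At $\bar s_{k,i}=\bar p_k+\ep^2w_{-i}$ we prescribe the conjugate values. This gives $12m$ linear equations for the $12m$ coefficients of the $q_p$.

Write the six equations belonging to $p$ in the variable $w=(s-p)/\ep^2$. The prescribed values are $\zeta_i+O(\ep)$ and the prescribed derivatives are $O(\ep)$, so they agree with those of $\psi$ up to $O(\ep)$. For $p'\neq p$ we have $\ep^2/|p-p'|=O(\ep)$. Hence the basis functions centered at $p'$, and their derivatives in $w$, are $O(\ep)$ at these points. The system therefore has matrix $\diag(J,\ldots,J)+O(\ep)$ and right side $O(\ep)$. For small $\ep$ it has a unique solution, and $q_p=O(\ep)$.

The solution is found by linear algebra over $\mathbb F_n$. By uniqueness, $f(\bar s)=\overline{f(s)}$, so the coefficients of $f$ lie in $\mathbb K_n$. Its poles are among the points $p-\ep^2$, so $f\in\RHinf$. This proves (a).

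For $s\in\IC_+$, let $p$ be a nearest point of $\mathcal P$. Every other $p'$ satisfies $|s-p'|\geq|p-p'|/2$. Therefore
\[
f(s)=\psi\bigl((s-p)/\ep^2\bigr)+O(\ep)
\]
uniformly in $s$, and $\|f\|_{H_\infty}\leq2$ for small $\ep$. Outside the $D_k$ and their mirror images in the real axis, we get $\Re\phi\geq\Re f\geq5/3-1/12-O(\ep)\geq3/2$. On the mirror images, $|\phi|\geq\omega_0/\kappa-2\geq6$. This proves (b).

On the half disc $\{w\in\IC_+:|w|\leq64\}$, the same estimates give
\begin{equation}\label{local}
\phi(p_k+\ep^2w)=\psi(w)+O(\ep),\quad\text{together with two derivatives in }w .
\end{equation}
Since $|\psi|\geq1$ on its boundary, Rouch\'e's theorem gives exactly one zero. At that zero $|\zeta|\leq|\psi|=O(\ep)$, so $w=1+O(\ep)$. This proves (d).

Next consider $G(x):=|\phi(p_k+j\ep^2x)|^2-1$ for $x\in[-64,64]$. By (a), and because $\gamma_{k,i}$ is real, both $G$ and $G'$ vanish at the three points $x=\sqrt3\,i$. By (\ref{local}), $G$ is $O(\ep)$-close in $C^2$ to $|\psi(jx)|^2-1$. By (\ref{psi}), this fixed function has a positive second derivative at those points and is positive elsewhere. So $G(x)\geq c\min_i|x-\sqrt3\,i|^2$ for an absolute constant $c>0$ and all small $\ep$. Taking $\ep^4\leq c$ gives (c).

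For (e), let $k\neq l$ be in $\II_m$. Then
\[
1-\xi_k\bar\xi_l=\frac{2j\sqrt3\,(\sigma_k-\sigma_l)}{(1+w_{\sigma_k})(1+\bar w_{\sigma_l})},\qquad
z_k+\bar z_l=j\sqrt3\,\ep\bigl(x_k-x_l+\ep(\sigma_k-\sigma_l)\bigr).
\]
The off-diagonal $m\times m$ blocks of $P(\sigma)$ are $O(1)$. With $E:=\diag\bigl(1/(1+w_{\sigma_k})\bigr)$, it follows that
\[
\ep P(\sigma)=2\diag\bigl(EL(\sigma)E^*,\ \overline{EL(\sigma)E^*}\bigr)+O(\ep).
\]
The singular values of $E$ lie in $[1/2,1]$. By Lemma~\ref{lem:select}, $\lambda_{\min}(\ep P(\sigma))$ is at least $\nu/2-O(\ep)$ for some $\sigma$ in the solvable case. Otherwise it is at most $-\nu/2+O(\ep)$ for every $\sigma$. This gives (e) for small $\ep$.
\end{proof}

\subsection{Hardness of the exact RIR analysis}

We can now prove the main result.

\begin{theorem}\label{thm:ring}
Fix an odd $n\geq3$ and a rational $\kappa$ with $0<\kappa\leq\frac18\sin^2(\pi/n)$, and let $\mu=1/\cos(\pi/n)$. From an instance of {\sc Partition}, one can compute in polynomial time a rational $\tau>0$ and an agent $h$ with coefficients in $\mathbb K_n$, such that:
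\begin{itemize}
\item[(i)] $h$ is stable, has relative degree one and no zero in $\IC_+$, and $\|h-1/(s+1)\|_{H_\infty}\leq3\kappa$;
\item[(ii)] the cyclic network is nominally strictly unstable, and $\varrho_+=\kappa/\mu$;
\item[(iii)] if the instance is solvable, then $\rho_*=\varrho_+$;
\item[(iv)] if it is not solvable, then $\rho_*\geq(1+\tau)\varrho_+$.
\end{itemize}
Consequently, with $h$ as the input, it is NP-hard to decide whether $\rho_*=\varrho_+$. It is also NP-hard to compute $\rho_*$ within $2^{-p}$, where $p$ is given in unary.
\end{theorem}

\begin{proof}
Take $h$ from (\ref{agent}) and Lemma~\ref{lem:agent}. On $\IC_+$ we have $\Re(1/h)\geq1-2\kappa$, and so $|h-1/(s+1)|\leq2\kappa/(1-2\kappa)\leq3\kappa$. Statement (i) follows.

Write a homogeneous perturbation as $\delta=(\kappa/\mu)b$, where $b(\bar s)=\overline{b(s)}$ and $|b|\leq2$ on $\IC_+$. The first factor in (\ref{factor}), divided by $h$, is
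\begin{equation}\label{first}
1/h-\lambda_1(1+\delta)=\kappa(\phi-e^{j\theta}b).
\end{equation}
The zeros of the $n$th factor are the conjugates of those of the first. For $2\leq k\leq n-1$ we have $\Re\lambda_k\leq\mu\cos3\theta=1-4\sin^2\theta$, and hence
\[
\Re\bigl(1/h-\lambda_k(1+\delta)\bigr)\geq4\sin^2\theta-4\kappa>0\quad\text{on }\IC_+ .
\]
Thus $\delta I$ satisfies (\ref{CE}) if and only if $\phi-e^{j\theta}b$ has no zero in $\IC_+$. For $b=0$, this shows that $g_1=\lambda_1/(\kappa\phi)$ and $g_n$ are the only unstable $g_k$. Lemma~\ref{lem:agent}(a)--(d) now gives (ii).

\smallskip\noindent{\em Proof of (iii).}
Choose $\sigma$ with $P(\sigma)$ positive definite, and use the notation (\ref{data}). The matrix stays positive definite when all $\gamma_k$ are lowered by a small common amount. Let $b_0$ be given by (P2) for the lowered data. These data are symmetric under conjugation, so $b_1(s):=(b_0(s)+\overline{b_0(\bar s)})/2$ satisfies the same conditions and lies in $\RHinf$. For $T>0$ put
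\[
Z(s):=T\sum_{k=1}^{2m}\frac1{s-z_k},\qquad \chi:=\frac{Z}{1+Z},\qquad b:=\chi b_1 .
\]
Since $\Re Z\geq0$ on $\IC_+$, we have $\chi\in\RHinf$, and $|\chi|<1$ on $\IC_+$ except at the $z_k$. At those points $\chi=1$ and $\chi'=-1/T$. For large $T$, therefore,
\[
b(z_k)=\xi_k,\qquad \tilde\gamma_k:=-b'(z_k)/\xi_k<\gamma_k,\qquad |b|<1\ \text{ elsewhere on }\IC_+ .
\]

Consider $\Phi_t:=\phi-te^{j\theta}b$ for $0\leq t\leq5/4$. By Lemma~\ref{lem:agent}(b), all its zeros in $\IC_+$ lie in the $D_k$. Fix $k\in\II_m$. For $t<1$, Rouch\'e's theorem gives exactly one zero in $D_k$. For $t=1$, the only zero on the boundary of $D_k$ is $z_k$, and it is simple because $\Phi_1'(z_k)=-(\gamma_k-\tilde\gamma_k)\zeta_{\sigma_k}$. It continues to a zero $z_k(t)$ of $\Phi_t$, with
\[
\frac{dz_k}{dt}(1)=-\frac1{\gamma_k-\tilde\gamma_k}<0 .
\]
For $t$ slightly below one, $z_k(t)$ lies in $D_k$ and is thus the only zero there. Hence $\Phi_1$ has no zero in the interior of $D_k$, since such a zero would persist for nearby $t$. For $t$ slightly above one, $z_k(t)$ has left $\IC_+$, and by compactness $\Phi_t$ has no zero in the closure of $D_k$.

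So $t(\kappa/\mu)bI$ stabilizes the network for every $t>1$ close to one. This gives $\rho_*\leq\kappa/\mu=\varrho_+$, and equality follows.

\smallskip\noindent{\em Proof of (iv).}
The parameter $\ep$ is now fixed, so $\phi$, $\phi'$ and $\phi''$ are $O(1)$ on each $D_k$ by (\ref{local}). Let $0<y<\ep^2/2$ be a new small parameter. Suppose that some $\Delta$ with $\|\Delta\|_{H_\infty}\leq(1+y^2)\kappa/\mu$ stabilizes the network. By Lemma~\ref{lem:avg} and (\ref{first}), there is an analytic $b$ with $b(\bar s)=\overline{b(s)}$ and $|b|\leq1+y^2$, such that $\phi-e^{j\theta}b$ has no zero in $\IC_+$.

Fix $k\in\II_m$. In the region $D_k\cap\{\Re s>y\}$, the function $\phi-te^{j\theta}b$ has one zero for $t=0$ and none for $t=1$. By the argument principle, it vanishes on the boundary of the region for some $t_k\in[0,1]$. This cannot happen on the circular arc, where $|\phi|\geq3/2$. Hence there is a point $\hat z_k=y+j\omega_k$, with $j\omega_k\in D_k$, such that
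\begin{equation}\label{cross}
\phi(\hat z_k)=t_ke^{j\theta}b(\hat z_k).
\end{equation}
In particular $|\phi(\hat z_k)|\leq1+y^2$, and so $|\phi(j\omega_k)|^2\leq1+O(y)$. By Lemma~\ref{lem:agent}(c), there is $\sigma_k\in\IS$ with $j\omega_k=s_{k,\sigma_k}+O(\sqrt y)$. This defines a selection $\sigma$, for which we again use (\ref{data}).

On the segment from $j\omega_k$ to $\hat z_k$, the derivative of $|\phi|^2$ is $2\Re(\phi'\bar\phi)=-2\gamma_k+O(\sqrt y)$, by Lemma~\ref{lem:agent}(a). Since $|\phi(j\omega_k)|\geq1$, we obtain from (\ref{cross})
\[
|b(\hat z_k)|^2\geq|\phi(\hat z_k)|^2\geq1-2\gamma_ky-O(y^{3/2}).
\]
Put $\hat b:=b/(1+y^2)$, so that $|\hat b|\leq1$. The number $e^{j\theta}\hat b(\hat z_k)$ has modulus $1-O(y)$. By (\ref{cross}), it has the same argument as $\phi(\hat z_k)=\zeta_{\sigma_k}+O(\sqrt y)$. Therefore
\[
\hat b(\hat z_k)=\xi_k+O(\sqrt y),\qquad \frac{1-|\hat b(\hat z_k)|^2}{2y}\leq\gamma_k+O(\sqrt y).
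\]
Apply (P1) to $\hat b$ at the points $\hat z_k$ and their conjugates. The resulting positive semidefinite matrix has off-diagonal entries $P(\sigma)_{kl}+O(\sqrt y)$, and its diagonal entries are at most $P(\sigma)_{kk}+O(\sqrt y)$. Thus $\lambda_{\min}(P(\sigma))\geq-O(\sqrt y)$, where the constant does not depend on $\Delta$. For small $y$ this contradicts Lemma~\ref{lem:agent}(e). So (iv) holds with $\tau:=y^2$.

The last two assertions follow from (iii) and (iv), because $\tau$ has polynomially many bits.
\end{proof}

For $n=3$ we have $\mu=2$, and all the data are rational. By Proposition~\ref{prop:easy}, the difficulty is caused by the dynamics of the perturbation: it disappears when the three $\delta_i$ are constants.

\subsection{Single feedback loops}

The construction does not need more than one loop.

\begin{cor}\label{cor:siso}
The following problems are NP-hard for scalar transfer functions with rational coefficients.
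\begin{itemize}
\item[(a)] Given a strictly proper unstable plant $g$ with no zero in $\IC_+$ and $\|g\|_{L_\infty}=1$, decide whether the infimum of $\|b\|_{H_\infty}$ over all stabilizing controllers $b\in\RHinf$ equals one.
\item[(b)] Given $f\in\RHinf$, decide whether $\inf\{\|f-u\|_{H_\infty}:u,1/u\in\RHinf\}$ equals one.
\end{itemize}
Computing either infimum within $2^{-p}$, with $p$ in unary, is also NP-hard.
\end{cor}

\begin{proof}
Repeat the construction with $\omega_0=\sqrt3$, with $e^{j\theta}$ replaced by $1$, and with $\phi(s):=\ell s+f(s)$. Here $\ell=\ep$ for (a) and $\ell=0$ for (b). Like the term $(s-j\omega_0)/\kappa$ that it replaces, $\ell s$ has nonnegative real part on $\IC_+$, and it is $O(\ep)$ on each $D_k$ together with its derivatives in $w$. So the proof of Lemma~\ref{lem:agent} applies, except that the mirror images of the $D_k$ must be excluded from statement (b). The function $\phi$ now has rational coefficients. Hence, for $b\in\RHinf$, the zeros of $\phi-tb$ in the mirror images are the conjugates of its zeros in the $D_k$.

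Let $\rho$ be the infimum of $\|b\|_{H_\infty}$ over those $b\in\RHinf$ for which $\phi-b$ has no zero in $\IC_+$. Rouch\'e's theorem on $D_1$ gives $\rho\geq1$. The proofs of (iii) and (iv) above give $\rho=1$ for a solvable instance, and $\rho\geq1+\tau$ otherwise.

For (a), take $g:=1/\phi$. A stable controller $b$ stabilizes $g$ in positive feedback exactly when $g/(1-bg)=1/(\phi-b)$ is stable. For (b), put $u=f-b$. Since $f(\infty)=5/3$, we have $u(\infty)\neq0$ whenever $\|b\|_{H_\infty}\leq5/4$.
\end{proof}

\section{General Network with First Order Agents}
\label{sec:net}

This section keeps the agent $h(s)=1/(s+1)$ and allows any interconnection. We encode {\sc Partition} by multi-affine equations, in the manner of the reductions for constant parameters in \cite{Nem,BT}. A dynamic perturbation could satisfy different equations at different frequencies. To prevent this, we test all the equations in one short interval of the real axis, using the sign argument behind the parity interlacing property \cite{YBL}.

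\begin{theorem}\label{thm:net}
Let $h(s)=1/(s+1)$. From an instance of {\sc Partition} and an integer $\Gamma\geq2$ written in binary, one can compute in polynomial time a positive integer $M$ and a matrix $A\in\IQ^{n\times n}$, with $n=4N+(3N+1)(4N+4)$, such that the network is nominally strictly unstable and
\[
\rho_*\leq1/M\ \text{ if the instance is solvable},\qquad \rho_*\geq\Gamma/M\ \text{ otherwise}.
\]
Consequently, for every fixed integer $c\geq1$, it is NP-hard to compute from $A$ a number $\hat\rho$ with $\rho_*\leq\hat\rho\leq2^{n^c}\rho_*$.
\end{theorem}

\begin{proof}
Let $Q:=2N+1$. For $\alpha,\beta\in\IC^N$ define
\[
E_i:=\alpha_i-\beta_i,\qquad E_{N+i}:=\alpha_i\beta_i-1\quad(i\in\II_N),\qquad E_Q:=\sum_{i=1}^Na_i\alpha_i .
\]
Put $\eta:=1/(4\Gamma\sum_ia_i)$. Suppose that $\alpha,\beta$ are real, $|\alpha_i|\leq\Gamma$, and $|E_l|\leq\eta$ for all $l$. Then $|\alpha_i^2-1|\leq(1+\Gamma)\eta$, so $\alpha_i$ is within $(1+\Gamma)\eta$ of a sign $\sigma_i$. Hence $|\sum_i\sigma_ia_i|\leq\eta+(1+\Gamma)\eta\sum_ia_i<1$, and the instance is solvable.

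Take the test points $s_l^\pm:=1\pm l\ep$ for $l\in\II_Q$, with $Q\ep\leq1/2$. If $\alpha_i(s)$ and $\beta_i(s)$ are analytic and bounded by $\Gamma$ on $\IC_+$, then their derivatives are at most $2\Gamma$ in modulus for real $s\geq1/2$, by Cauchy's estimate. Write $E_l(s):=E_l(\alpha(s),\beta(s))$. We can thus fix $\ep$ so that, for all such functions,
\begin{equation}\label{slow}
|E_l(s_l^\pm)-E_l(1)|\leq\eta/2 .
\end{equation}
Let $q_l$ be the polynomial of degree less than $2Q$ for which $h^3q_l(h)$ equals $\pm3/\eta$ at $s_l^\pm$ and vanishes at the other test points. We shall realize the loop transfer function
\[
W_0:=h^3\sum_{l=1}^Qq_l(h)E_l
=\pi_0+\sum_{i=1}^N\bigl(\pi_{i1}\,(h\alpha_i)+\pi_{i2}\,(h\beta_i)+\pi_{i3}\,(h\alpha_i)(h\beta_i)\bigr),
\]
where
\[
\pi_0:=-h^3\sum_{i=1}^Nq_{N+i}(h),\quad \pi_{i1}:=h^2\bigl(q_i(h)+a_iq_Q(h)\bigr),\quad \pi_{i2}:=-h^2q_i(h),\quad \pi_{i3}:=hq_{N+i}(h).
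\]

Each $\pi$ is a polynomial in $h$ of degree at most $2Q+2$ without constant term. Realize it by a chain of $2Q+2$ agents, whose outputs are added with the coefficients as weights. Realize each of $h\alpha_i$ and $h\beta_i$ by a pair of agents with a common input and output weights $\pm M/2$. If their perturbations are $\delta_\pm$, the pair has transfer function $h\cdot M(\delta_+-\delta_-)/2$. This defines $\alpha_i,\beta_i\in\RHinf$, of norm at most $M\|\Delta\|_{H_\infty}$. Connect the blocks by
\[
y_i=(h\alpha_i)u,\qquad \tilde y_i=(h\beta_i)(\pi_{i2}u+\pi_{i3}y_i),\qquad
y=\pi_0u+\sum_{i=1}^N(\pi_{i1}y_i+\tilde y_i),\qquad u=-y .
\]
This uses $n$ agents. Every agent input is a rational linear combination of agent outputs, which defines $A$.

Without the connection $u=-y$, the network is acyclic. Closing the loop is a rank one change of a strictly triangular matrix. The determinant in (\ref{CE}) is therefore $1+W$, where $W$ is the perturbed transfer function from $u$ to $y$. If $\|\Delta\|_{H_\infty}\leq\Gamma/M$, then $|\alpha_i|,|\beta_i|\leq\Gamma$ on $\IC_+$. Moreover, since $|h|\leq1$, each chain differs from its nominal transfer function by $O(1/M)$. Fix $M$ so large that $|W-W_0|\leq1/2$ on $\IC_+$ for all such $\Delta$.

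The function $1+W$ is real on $[0,\infty)$ and tends to one at infinity. For $\Delta=0$ it equals $1-3/\eta<0$ at $s_{N+1}^+$. So the network is nominally strictly unstable.

If $\sum_i\sigma_ia_i=0$, take $\delta_\pm=\pm\sigma_i/M$ in the two pairs with index $i$, and leave the chains unperturbed. Then $\alpha_i=\beta_i=\sigma_i$, all the $E_l$ vanish, and $W=0$. Hence $\rho_*\leq1/M$.

Conversely, let $\Delta$ stabilize the network, with $\|\Delta\|_{H_\infty}\leq\Gamma/M$. Then $1+W>0$ on $[0,\infty)$, so $W_0(s_l^\pm)>-3/2$. This means $\pm E_l(s_l^\pm)>-\eta/2$. By (\ref{slow}), $|E_l(1)|\leq\eta$ for every $l$, and the instance is solvable.

For the last assertion, take $\Gamma=2^{n^c+1}$, which has polynomially many bits. The instance is then solvable if and only if $\hat\rho<\Gamma/M$.
\end{proof}

\section{Conclusion}
\label{sec:concl}

We have shown that neither the cyclic structure nor first order dynamics alone makes the RIR tractable, unless P $=$ NP. For a cycle of fixed odd length $n\geq3$, and for a single feedback loop, it is NP-hard to decide whether the small gain bound is exact. For first order agents on general networks, it is NP-hard to approximate the RIR within an exponential factor.

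The reductions have limits. Both use numbers with polynomially many digits, so they do not establish strong NP-hardness. The agents in Theorem~\ref{thm:ring} have many lightly damped modes, and the gap $\tau$ is exponentially small. The threshold $1/M$ in Theorem~\ref{thm:net} is also exponentially small, so that theorem concerns relative error.

Questions left open include (i) whether the RIR of a cyclic network can be approximated to a fixed relative accuracy in polynomial time, (ii) whether it can be computed in polynomial time when the number of unstable poles is fixed, and (iii) the complexity for first order agents when $A$ is normal.

\end{document}
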